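# A SHORT CONVERGENCE PROOF FOR ADAPTIVE NONMONOTONIC METHODS WITH AVERAGING OF SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Chepurnoj's subgradient method keeps its step-size until the mean of the subgradients becomes small or the iterate leaves a prescribed level set. His main theorem states that all limit points are minimizers, provided that the function is finite and convex with bounded level sets, and that the step-sizes and tolerances are positive and tend to zero. This paper derives the theorem, under the same assumptions, from one elementary inequality for the distance to a level set. The inequality also yields his other two deterministic convergence theorems. His stochastic method and his accuracy estimates are not treated.

## CONTENTS

1. Overview of Convergence Arguments for Nonmonotonic Methods
2. Convergence Under Program-Adaptive Step-Size Regulation
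3. Convergence of Methods with Averaged Directions

References

## 1. OVERVIEW OF CONVERGENCE ARGUMENTS FOR NONMONOTONIC METHODS

The classical convergence theorems for the subgradient method, due to Shor, Ermol'ev and Poljak [2, 3, 4], use step-sizes that are fixed in advance and have a divergent sum. Nurminskij and Zhelikovskij [5] proposed to keep the step-size until a convex combination of the accumulated subgradients becomes small. Control of this kind was later developed for Fejér processes [7]. Chepurnoj [1] tests only the arithmetic mean, and keeps the iterates bounded by returning them to the initial level set when necessary.

The proof of his main result [1, Theorem 1.1] takes the objective itself as a Lyapunov function. Since single steps need not decrease it, the trajectory near a nonoptimal limit point is cut into blocks, and a decrease is estimated block by block on both sides of a change of step-size. Nurminskij's general convergence theorem [6] then gives the conclusion.

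We work with distances instead, and the estimate we use is classical in substance. Expanding a squared distance, and treating near and far points separately, goes back to [2, 3, 4]. Kiwiel [8] studied confinement to neighborhoods of level sets, allowing approximate subgradients and devices that bound the iterates. For constant steps, explicit confinement radii are given in [9], and much finer bounds on the rise of the objective than we need are given in [10].

Among adaptive methods, the closest analysis by distances that we know is Konnov's [11], for a related algorithm. It assumes a divergent series of step parameters and a sufficiently high return threshold, and it shows that some limit point is optimal. Chepurnoj's theorem makes neither assumption and concerns all limit points.

Two observations make the present proof short.

- Small steps cannot leave a neighborhood of the initial level set. Hence the returns cease, however low the threshold is.
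- The norm of the mean subgradient is the net displacement divided by the sum of the step-sizes. Away from the solutions, the distance to them decreases at a fixed rate per unit of step-size. Hence the mean can be small only near the solutions.

Both follow from the same lemma. No subsequences, blocks, semicontinuity of the subdifferential or general convergence theorem are needed.

Our assumptions are those of [1]. We consider the problem

$$\min_{x\in E^n} f(x), \tag{*}$$

where $E^n$ is Euclidean space and $f:E^n\to\mathbb R$ is convex with bounded level sets $\{x:f(x)\le c\}$. The solution set is $X^*$. We use only that a finite convex function is continuous, has a subgradient at each point, and has bounded subgradients on compact sets [12, Corollary 10.1.1, Theorems 23.4 and 24.7].

For an initial point $x^0$ and a constant $\delta>0$, put

$$S_0=\{x:f(x)\le f(x^0)\},\qquad L=\{x:f(x)\le f(x^0)+\delta\}.$$

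The sets $X^*\subseteq S_0\subseteq L$ are nonempty and compact. Let $D$ be the diameter of $L$, and let $G$ bound the norms of all subgradients at points of $L$. Throughout, $g^s$ is an arbitrarily chosen element of $\partial f(x^s)$.

## 2. CONVERGENCE UNDER PROGRAM-ADAPTIVE STEP-SIZE REGULATION

### Description of Algorithm 1

Take any positive sequences $r_k\to0$ and $\varepsilon_k\to0$. Start with $s=j=k=0$.

**Step 1.** Compute $x^{s+1}=x^s-r_kg^s$.

**Step 2.** If $x^{s+1}\notin L$, replace it by any point of $S_0$ and pass to Step 5. We call this a *return*.

**Step 3.** Form the mean $e^{s+1}=(g^j+\dots+g^{s+1})/(s-j+2)$.

**Step 4.** If $\|e^{s+1}\|>\varepsilon_k$, increase $s$ by one and repeat from Step 1.

**Step 5.** Increase $k$ and $s$ by one, put $j=s$, and repeat from Step 1.

The iterations with a given value of $k$ form *stage* $k$. All iterates lie in $L$. Step 3 gives the mean that is used in the proof in [1]; the recursion printed there is discussed in the Remark below.

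**THEOREM 2.1** ([1, Theorem 1.1]) *Under the assumptions of Section 1, every sequence generated by Algorithm 1 satisfies $\operatorname{dist}(x^s,X^*)\to0$. In particular, all its limit points lie in $X^*$.*

**PROOF** Suppose that $e^s$ is formed in stage $k$, which began at $x^j$. Put $N=s-j+1$, and let $z=x^s-r_kg^s$ be the point that one more step of the same size would give. Adding up the steps, we get

$$z=x^j-Nr_ke^s. \tag{2.1}$$

*Part 1: every stage ends.* As in [1], identity (2.1) gives $\|e^s\|\le(D+r_kG)/(Nr_k)$, which is below $\varepsilon_k$ for large $N$. Thus $k\to\infty$.

The other two parts use the following lemma. Every subgradient $v\in\partial f(x)$ satisfies its condition (2.2). The slack $\gamma$ in that condition is needed only for the later theorems.

**LEMMA** *Let $S$ be $S_0$ or $X^*$, let $d(x)=\operatorname{dist}(x,S)$, and let $\rho>0$. There is $\gamma>0$ with the following property. If $x\in L$, $0<r\le\gamma$, and*

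$$\|v\|\le G,\qquad (v,x-y)\ge f(x)-f(y)-\gamma\quad\text{for all }y, \tag{2.2}$$

*then*

$$d(x-rv)\le\max\{\rho,\ d(x)-\gamma r\}. \tag{2.3}$$

*Proof of the lemma.* Write $S=\{x:f(x)\le c\}$. The compact set $\{x\in L:d(x)\ge\rho/2\}$ does not meet $S$, so $f\ge c+m$ on it for some $m>0$. Choose $\gamma>0$ with

$$\gamma G\le\rho/2,\qquad \gamma(2+G^2+2D)\le2m.$$

If $d(x)<\rho/2$, then $d(x-rv)\le d(x)+rG\le\rho$. Otherwise, let $y$ be the point of $S$ nearest to $x$. Then $(v,x-y)\ge m-\gamma$ and $d(x)\le D$, so

$$d(x-rv)^2\le\|x-rv-y\|^2\le d(x)^2-2r(m-\gamma)+r\gamma G^2\le d(x)^2-2\gamma r\,d(x).$$

This forces $d(x)\ge2\gamma r$, and the last expression is at most $(d(x)-\gamma r)^2$. Taking square roots proves the lemma.

*Part 2: the returns cease.* The compact set $S_0$ lies in the open set $\{x:f(x)<f(x^0)+\delta\}$. Hence there is $\rho>0$ such that

$$U=\{x:\operatorname{dist}(x,S_0)\le\rho\}\subseteq L.$$

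Apply the lemma to $S_0$ and this $\rho$. By Part 1, from some moment on all step-sizes are at most $\gamma$. From then on, (2.3) shows that a step from $U$ lands in $U$, and so causes no return. Any return after that moment puts the iterate in $U$, and is therefore the last one.

*Part 3: convergence.* Apply the lemma to $X^*$ and an arbitrary $\rho>0$. Take a stage $k$ so late that in it and in all later stages $l$ there are no returns, and $r_l\le\gamma$, $r_lG\le\rho$, $\varepsilon_l<\gamma$. This stage runs from some $x^j$ to some $x^s$ with $\|e^s\|\le\varepsilon_k<\gamma$. Then

$$d(x^j)-\gamma Nr_k\ <\ d(z)\ \le\ \max\{\rho,\ d(x^j)-\gamma Nr_k\}. \tag{2.4}$$

The left inequality holds because $\|z-x^j\|<\gamma Nr_k$ by (2.1). The right one is (2.3), applied in turn at $x^j,\dots,x^s$.

By (2.4) the maximum must equal $\rho$. Hence $d(x^s)\le d(z)+r_kG\le2\rho$, and (2.3) gives $d(x^t)\le2\rho$ for all $t\ge s$. Since $\rho$ was arbitrary, the theorem is proved. ∎

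**REMARK** In [1], Step 3 is printed as a recursion in which $e^s$ has the coefficient $(s+1)/(s-j+2)$. The proof in [1] and Section 5 of that paper use the coefficient $(s-j+1)/(s-j+2)$, which gives the mean. The printed coefficient must be a misprint. Indeed, take $f(x)=|x|$, $x^0=1$, $r_0=r_1=2$ and $\varepsilon_1=1/10$. It would give $e^s=e^1+\sum_{i=2}^s(-1)^i/i$, where $e^1=0$, or $e^1=-1$ if the mean is restarted. Then $|e^s|\ge1/6$ for $s\ge2$, and $x^s=(-1)^s$ forever.

The restart $e^j=g^j$ is explicit in the modified algorithm of [1] and implicit in the first one. The theorem also holds if the old vector $e^j$ is kept, so that $Ne^s=e^j+g^{j+1}+\dots+g^s$. Within a stage we still have $\|e^s\|=O(1/N)$, so Parts 1 and 2 stand. At the end of a late stage, $\|e^j\|\le\varepsilon_{k-1}$ and $N\ge2$, so the mean of $g^{j+1},\dots,g^s$ has norm at most $2\varepsilon_k+\varepsilon_{k-1}<\gamma$. Part 3 then applies starting from $x^{j+1}$.

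### Description of the Modified Algorithm 1

Fix an integer $K$. At each new iterate $x^s$ that reaches Step 3, also form finitely many arbitrary convex combinations of the $g^i$ with $\max\{0,s-K\}\le i\le s$. In Step 4, end the stage if $e^s$ or any of these combinations has norm at most $\varepsilon_k$.

**THEOREM 2.2** ([1, Theorem 2.1]) *Under the assumptions of Section 1, every sequence generated by the modified Algorithm 1 satisfies $\operatorname{dist}(x^s,X^*)\to0$.*

**PROOF** We use the standard transfer of a subgradient to a nearby point (compare [11, Lemma 3]). For all $y$,

$$(g^i,x^s-y)\ge f(x^i)-f(y)-G\|x^s-x^i\|\ge f(x^s)-f(y)-2G\|x^s-x^i\|.$$

Thus a convex combination $\sum_iw_ig^i$ satisfies (2.2) at $x^s$ whenever

$$2G\sum_iw_i\|x^s-x^i\|\le\gamma. \tag{2.5}$$

Parts 1 and 2 are unchanged. In Part 3, the chosen stage may now end at $x^s$ because one of the additional combinations, say $p$, has $\|p\|\le\varepsilon_k$. Since the returns cease and the step-sizes tend to zero,

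$$\max_{s-K\le i\le s}\|x^s-x^i\|\to0.$$

So $p$ satisfies (2.2) at $x^s$ if the stage is late enough. Then (2.4) holds with $z=x^s-r_kp$, with $N=1$, and with $x^s$ in place of $x^j$. The proof ends as before. ∎

## 3. CONVERGENCE OF METHODS WITH AVERAGED DIRECTIONS

The second algorithm of [1] also averages the direction of motion. The only additional fact needed is that old subgradients carry little weight.

### Description of Algorithm 2

In Steps 1 and 3 of Algorithm 1, replace each $g^i$ by a direction $v^i$. Here $v^0=g^0$, and one of two schemes is used.

**a) Moving average.** For a fixed integer $K\ge1$, the vector $v^s$ is any convex combination of the $g^i$ with $\max\{0,s-K\}\le i\le s$.

**b) Weighted average.** For a fixed integer $M\ge1$ and a fixed $q\in(0,1)$,

$$v^s=(1-\lambda_s)g^s+\lambda_sv^{s-1},$$

where $0\le\lambda_s\le1$, and $\lambda_s\le q$ whenever $M$ divides $s$.

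The description in [1] does not specify $e^s$ and $v^s$ at a return. We restart the mean, as at every change of stage, and form $v^s$ by the same scheme. Since the weights are free, this allows the old subgradients to be either kept or discarded.

**THEOREM 3.1** ([1, Theorem 3.1]) *Under the assumptions of Section 1, every sequence generated by Algorithm 2, with scheme a) or b), satisfies $\operatorname{dist}(x^s,X^*)\to0$.*

**PROOF** Each $v^s$ is a convex combination of $g^0,\dots,g^s$, so $\|v^s\|\le G$. Identity (2.1) holds with $z=x^s-r_kv^s$. Hence Part 1 holds, and the step-sizes tend to zero.

The total weight in $v^s$ of the indices $i<s-T$ is bounded, uniformly in $s$, by a number $\tau_T$ that tends to zero as $T\to\infty$. In scheme a), this weight is zero for $T\ge K$. In scheme b), it is either zero or $\lambda_s\cdots\lambda_{s-T}\le q^{\lfloor T/M\rfloor}$.

Given $\gamma>0$, fix $T\ge1$ with $2GD\tau_T\le\gamma/2$. Suppose that none of $x^{s-T+1},\dots,x^s$ was produced by a return, and let $\bar r_s$ be the largest step-size used to produce them. The left side of (2.5) for $v^s$ is then at most $\gamma/2+2G^2T\bar r_s$. Since $\bar r_s\to0$, we obtain the following property.

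**(P)** *For all sufficiently large $s$, if none of $x^{s-T+1},\dots,x^s$ was produced by a return, then $v^s$ satisfies (2.2) at $x^s$.*

For Part 2, take $U$, $\rho$ and $\gamma$ as there, and the corresponding $T$. Let $x^j\in S_0$ be produced by a sufficiently late return. The next $T$ steps have total length at most $\rho$, so they stay in $U$ and cause no return. For $s\ge j+T$, property (P) and the lemma show inductively that the step from $x^s$ stays in $U$ and causes no return. Thus the returns cease.

Now take $\gamma$ as in Part 3. Since the returns have ceased, (P) shows that $v^s$ satisfies (2.2) at $x^s$ for all large $s$. Part 3 therefore applies with $v^s$ in place of $g^s$. ∎

## REFERENCES

1. Chepurnoj, N.D.: Adaptive Nonmonotonic Methods with Averaging of Subgradients. Working Paper WP-87-62. Laxenburg: IIASA, 1987.
2. Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Berlin: Springer, 1985.
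3. Ermol'ev, Ju.M.: Methods of Solution of Nonlinear Extremum Problems. Kibernetika, 1966, No. 4, pp. 1–17.
4. Poljak, B.T.: A General Method of Solving Extremum Problems. Dokl. AN SSSR, 1967, Vol. 174, No. 1, pp. 33–36.
5. Nurminskij, E.A. and A.A. Zhelikovskij: Investigation of One Regulation of Step in Quasi-Gradient Method for Minimizing Weakly Convex Functions. Kibernetika, 1974, No. 6, pp. 101–105.
6. Nurminskij, E.A.: Convergence Conditions for Nonlinear Programming Algorithms. Kibernetika, 1973, No. 1, pp. 122–125 (as cited in [1]).
7. Nurminski, E.A.: Envelope Stepsize Control for Iterative Algorithms Based on Fejer Processes with Attractants. Optimization Methods and Software, 2010, Vol. 25, No. 1, pp. 97–108.
8. Kiwiel, K.C.: Convergence of Approximate and Incremental Subgradient Methods for Convex Optimization. SIAM Journal on Optimization, 2004, Vol. 14, No. 3, pp. 807–840.
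9. Dwork, N., C. Tsao, J. Balbás, C. Coleman and J.M. Pauly: Bounds on the Distance of Subgradient Trajectories to the Optimal Set. arXiv:2611.31773, 2026.
10. Beretta, G., T. Cesari, R. Colomboni and A. Paudice: A Minimax Analysis of the Last Iterate of the SubGradient Method in Finite Dimension. arXiv:2607.15980, 2026.
11. Konnov, I.V.: A Non-Monotone Conjugate Subgradient Type Method for Minimization of Convex Functions. arXiv:1904.06342, 2019.
12. Rockafellar, R.T.: Convex Analysis. Princeton: Princeton University Press, 1970.
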